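# Simplicity, Symmetry, and Inexact Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelly, Genin, and Lin model curve fitting by a topological space of polynomial laws, in which the basic information is that the law passes through finitely many open rectangles. This paper determines the symmetries of that space. For the class of all polynomials on a compact interval or convex polytope, every homeomorphism between non-empty open sets has the form $f\mapsto c\,(f\circ\psi)+p$, with $c$ constant, $\psi$ affine, and $p$ a fixed polynomial. So the topology alone determines polynomial degree, up to the choice of a zero law. Once one rectangle has been observed, the topology of the remaining possibilities determines degree outright. These facts follow from a rigidity theorem for a class of countable-dimensional function algebras. Examples mark the limits. The zero law cannot be fixed before the data arrive, and the invariance of degree fails if the independent variable is measured exactly, if the uniform or $L^2$ topology is used, or if the degree is bounded in advance.

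**Key words:** simplicity, Ockham's razor, topology, curve fitting, grue, symmetry, rigidity, VC dimension.

## 1 Introduction

Everyone finds a straight line simpler than a parabola. But a change of description can exchange the two, so the judgment may report nothing more than a habit of notation. If inquiry is modeled by a topology of verifiable propositions, that worry becomes a pair of mathematical questions.

I. Which re-descriptions of curve fitting leave the information topology intact?

II. How much of the usual simplicity ranking survives all of them?

The worry is due to Goodman (1983). Priest (1976) and DeVito (1997) pressed it against curve fitting, and Forster (1999) replied on behalf of statistical model selection. Kelly, Genin, and Lin (2014), henceforth KGL, justify Ockham's razor relative to a topological concept of simplicity, and ask in their section 13 how objective that concept is. They show that discrete data streams admit grue-like symmetries, so that the question asked is needed to exclude gerrymandered rankings. Their one construction that draws simplicity from asymmetries in the information requires a scattered problem, and they note that the polynomial degree problem is not scattered. Later topological work also takes a question as given (Kelly et al., 2016; Baltag et al., 2016; Genin and Kelly, 2019). I know of no determination of the symmetries of KGL's polynomial space.

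That space turns out to be an example in which far more objectivity is available than KGL claim. The answer to (I) is that one may rescale the dependent variable, apply an affine symmetry to the range of the independent variables, and add a fixed polynomial. Nothing else is possible, even on an open subset. The answer to (II) is that the degree of the *difference* of two laws always survives, and that degree itself survives after a single observation. No question, metric, or linear structure has to be preserved by assumption. The source of the rigidity is error in the independent variable.

The closest mathematical precedents concern order rather than topology. Kaplansky (1947) recovered a compact space from its lattice of continuous functions. Shirota (1952), Cabello Sánchez (2008), and Leung and Tang (2014) extended that line of work, and I borrow from it the device of tracking the open sets on which one function exceeds another. Those theories require functions that can be modified locally, which polynomials cannot be, and they allow many non-affine isomorphisms. Lemmens et al. (2019) prove that order isomorphisms are affine when the positive cone has enough extreme rays. The cone of non-negative polynomials on an interval has none.

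The plan is as follows. Section 2 sets out the data model. Section 3 shows that the information topology can express that one curve lies between others. Section 4 states the rigidity theorem, and section 5 applies it to polynomial degree. Section 6 presents the limiting examples. Proofs are collected in section 8.

## 2 Paradigms and Inexact Data

Following KGL, an *information space* is a set of worlds with a countable topological basis of *information states*. Open propositions are verifiable and closed ones are refutable. A *question* is a countable partition of the worlds into answers. A *simplicity concept* for a question is a countable partition into locally closed cells, such that the closure of each cell is a union of cells and each answer is relatively open in each cell. A *symmetry* of the space is a self-homeomorphism. A symmetry of a problem must, in addition, permute the answers.

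A *range* is a compact, locally connected metric space $K$ with more than one point. It represents the possible values of the independent variables. A *paradigm* on $K$ is an algebra $A$ of continuous real functions on $K$, called *laws*, such that:

(p1). $A$ contains the constants and separates the points of $K$;

(p2). $A$ has countable dimension as a real vector space;

(p3). no non-zero law vanishes on a non-empty open subset of $K$.

Examples include the polynomials on an interval, the trigonometric polynomials on a circle or on an interval shorter than $2\pi$, and the polynomials in $x$ and $e^x$ on an interval.

Fix a countable basis of non-empty, connected open subsets of $K$. A *rectangle* is a set $U\times(s,t)$, where $U$ is in the basis and $s<t$ are rational. For open $O\subseteq K\times\mathbb R$, let $\langle O\rangle$ be the set of laws whose graphs meet $O$. An information state is a finite intersection of sets $\langle R\rangle$, for rectangles $R$. It is *non-vacuous* if at least one rectangle is involved. The resulting topology is the *information topology* of $A$, in which every $\langle O\rangle$ is open. Topological terms applied to sets of laws refer to that topology unless qualified, and "norm" means the supremum norm.

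A *polytope* is a compact, convex polytope in $\mathbb R^d$ with non-empty interior, for $d\ge1$. Its *polynomial paradigm* consists of all polynomials in $d$ variables. For $K=[a,b]$, this is KGL's space $\mathfrak I_{\mathsf{poly}}$. Let $P_n$ be the set of polynomials of total degree at most $n$. Let $D_0=P_0$ and $D_n=P_n\setminus P_{n-1}$, and let $\mathcal Q_{\mathsf{deg}}=\{D_n:n\in\mathbb N\}$.

Lemma 2 of KGL asserts that $L^2$-closed sets of continuous laws are closed in the information topology. That is incorrect. The $L^2$ unit ball is dense, because thin spikes carry some member of it through any finite set of rectangles. The difference between the two topologies is essential below. The following proposition replaces the lemma.

**Proposition 1.** *Each finite-dimensional subspace of a paradigm is closed, and the information topology agrees on it with the norm topology.*

Since $D_n$ is norm-dense in $P_n$, it follows that $\mathsf{cl}(D_n)=P_n$. So $\mathcal Q_{\mathsf{deg}}$ is a simplicity concept for itself, as KGL claim.

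## 3 Betweenness

Suppose that the data show the law to be low somewhere in a small connected region and high somewhere else in that region. Then they verify that it takes the intermediate values there. So evidence for two laws can add up to evidence for a third.

Say that $g$ is *between* $f_1,\ldots,f_n$ iff $\min_i f_i(x)\le g(x)\le\max_i f_i(x)$, for all $x\in K$.

**Proposition 2.** *In any paradigm, $g$ is between $f_1,\ldots,f_n$ iff, for each neighborhood $G$ of $g$, there exist neighborhoods $G_i$ of $f_i$ such that $G_1\cap\cdots\cap G_n\subseteq G$.*

The second condition mentions only the topology, and it can be tested inside any open set that contains the laws concerned. Therefore, homeomorphisms between open sets preserve betweenness. In a Hausdorff space, by contrast, the condition holds trivially as soon as two of the $f_i$ differ.

## 4 Rigidity

Some re-descriptions obviously preserve the information topology. One can change coordinates on the range, multiply by an invertible law, or add a fixed law. The main result is that there are no others.

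**Proposition 3 (rigidity).** *Let $A,B$ be paradigms on ranges $K,L$. Let $E\subseteq A$ and $E'\subseteq B$ be non-empty and open, and let $T:E\to E'$ be a homeomorphism. Then there exist a homeomorphism $\psi:L\to K$ with $\{f\circ\psi:f\in A\}=B$, an invertible element $u$ of $B$, and $p\in B$, such that:*
$$Tf=u\cdot(f\circ\psi)+p,\quad\text{for all }f\in E.$$
*Conversely, each such formula defines a homeomorphism from $A$ onto $B$.*

Thus, the pattern of verifiable propositions determines the algebra of laws up to isomorphism, and continues to do so after any finite amount of data.

KGL propose comparing their approach with VC dimension. Let $H$ be a set of laws. Its *pseudo-dimension*, the usual version of VC dimension for real functions, is the supremum of the sizes of finite subsets of $K\times\mathbb R$ on which $H$ realizes every pattern of passing above and below. Its *Popper dimension* (cf. Popper, 1959) is the supremum of those $n$ such that any $n$ points with distinct abscissas lie on the graph of some law in $H$. Both definitions appear to depend on a privileged choice of data points.

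**Proposition 4.** *For $T$ as in proposition 3 and $H\subseteq E$, the sets $H$ and $T(H)$ have the same pseudo-dimension and the same Popper dimension. Furthermore, no non-empty open subset of a polynomial paradigm is homeomorphic to an open subset of one of the trigonometric paradigms of section 2.*

KGL illustrate competing paradigms by two interchangeable chains, standing for polynomial and trigonometric degree. By the second claim, the actual spaces of laws are not interchangeable.

## 5 The Objectivity of Polynomial Degree

### 5.1 Before the Data

**Proposition 5.** *In the polynomial paradigm on a polytope $K$, each homeomorphism between non-empty open sets is the restriction of a symmetry*
$$Tf=c\,(f\circ\psi)+p,$$
*where $c\neq0$ is a constant, $\psi$ is an affine bijection of $K$, and $p$ is a polynomial. Hence, $\deg(Tf-Tg)=\deg(f-g)$ and $T(D_n)=p+D_n$. In particular, $T(D_n)=D_n$, for all $n>\deg p$.*

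So each grue-like copy of $\mathcal Q_{\mathsf{deg}}$ merely measures degree from another origin $p$. The copy coincides with $\mathcal Q_{\mathsf{deg}}$ as soon as the data refute $P_{\deg p}$.

Degree is also singled out by its invariance, if one asks that the comparison of two laws not depend on the range over which they are measured. Say that an equivalence relation on the polynomials in $d$ variables is *structural* iff, for every polytope in $\mathbb R^d$, it is preserved by every symmetry of the corresponding information space.

**Proposition 6.** *The structural equivalence relations are exactly identity, the universal relation, and the relations $f-g\in P_n$, for $n\in\mathbb N$.*

### 5.2 Fixing the Origin

Translations act transitively, so no proposition other than the empty and the vacuous one is fixed by all symmetries. To that extent, proposition 5 cannot be improved. But very little is needed to fix the origin. A coarse question suffices.

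**Proposition 7.** *In the polynomial paradigm on a polytope, let $\mathcal Q$ have at least two answers, each a union of sets $D_n$. Let $m$ be least such that $D_m$ and $D_0$ lie in different answers. Then every symmetry of the problem fixes $P_{m-1}$ and each $D_n$ with $n\ge m$.*

For example, the binary question "is the law constant?" fixes the entire hierarchy of degrees. So does "is the degree even?". Alternatively, one can ask no question at all and make one observation.

**Proposition 8.** *In the polynomial paradigm on a polytope, every homeomorphism between non-vacuous information states preserves the degree of every law.*

The horizontal edge of an observed rectangle reveals which laws are constant, and rigidity propagates that distinction to all degrees.

## 6 Examples

One might suspect that the preceding results merely reflect the algebra of polynomials, whatever the data model. They do not.

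**Proposition 9.** *Give the polynomials in $d$ variables any locally convex vector space topology. Let $E$ be open, let $f\in E$, and let $n>\deg f$. Then some self-homeomorphism is the identity outside $E$ and sends $f$ to a law of degree $n$. The same holds within $P_N$, for $n\le N$.*

The proposition covers the uniform topology and the $L^2$ topology. It also covers the model in which the independent variable is set *exactly*, at rational points, and only the dependent variable is read with error, for that model yields the topology of pointwise convergence on those points. Improving the instruments in that way destroys the invariance of degree. By proposition 1, so does a prior bound $N\ge1$ on the degree, even with rectangles as data.

Finally, condition (p2) cannot be dropped from proposition 3. The functions analytic on a neighborhood of $[a,b]$ satisfy (p1) and (p3). Since $y\mapsto y+y^3$ has an analytic inverse on $\mathbb R$, the non-affine map $f\mapsto f+f^3$ is a symmetry of their information space.

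## 7 Conclusion and Projects

Given that the law is polynomial, with no bound on its degree, and that all variables are measured inexactly over a polytope, degree is built into the structure of verification. Before the data arrive, only an origin must be chosen. Afterward, nothing must be.

Two qualifications are in order. The results are relative to the paradigm, so they give no reason to expect a polynomial law in the first place. Nor do they say that degree is the only simplicity concept in KGL's sense. The uniqueness claim is just that of proposition 6.

It remains to find the symmetries of classes of uncountable dimension, such as the rational laws, and of classes that are not algebras, such as the solutions of differential equations of a given type.

## 8 Proofs

By (p1), a paradigm is norm-dense in $C(K)$ (Stone–Weierstrass), and it interpolates arbitrary values at finitely many points. By (p3), the zero set of a non-zero law is nowhere dense, so products of non-zero laws are non-zero. Some non-zero law vanishes at any given point, so $K$ has no isolated points. Every open set of laws is norm-open.

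**Lemma 1.** *Any two non-empty open sets of laws meet. If $E$ is non-empty and open, $x\in K$, and $y\in\mathbb R$, then $f(x)=y$, for some $f\in E$.*

*Proof of lemma 1.* Given finitely many rectangles, choose a point in each, with abscissas distinct from one another and from $x$. Interpolate those points and $(x,y)$. □

*Proof of proposition 1.* The topology is second countable, so it suffices to consider sequences. Let $g_n$, in the finite-dimensional subspace $M$, converge to a law $f$. Then, for each $x$, there exist $x_n\to x$ with $g_n(x_n)\to f(x)$. Suppose that $\|g_n\|\to\infty$ along a subsequence. Along a further subsequence, $g_n/\|g_n\|$ converges in norm to some $g$ of norm one. But $g(x)=\lim g_n(x_n)/\|g_n\|=0$, for every $x$. Contradiction. So the sequence is bounded. Each of its norm cluster points $g$ satisfies $g(x)=f(x)$, for every $x$. Hence, $f\in M$ and $g_n\to f$ in norm. □

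*Proof of proposition 2.* Suppose that $g$ is between the $f_i$. It suffices to treat $G=\langle U\times(s,t)\rangle$, with $U$ connected. Choose $x\in U$ with $s<g(x)<t$, and $i,j$ with $f_i(x)\le g(x)\le f_j(x)$. Then $\langle U\times(-\infty,t)\rangle$ is a neighborhood of $f_i$, and $\langle U\times(s,\infty)\rangle$ is a neighborhood of $f_j$. Their intersection lies in $G$, by connectedness of $U$.

For the converse, suppose that $g>\max_i f_i+\varepsilon$ at some point, where $\varepsilon>0$. The case of the minimum is symmetrical. Let $G$ be the open set of laws that exceed $\max_i f_i+\varepsilon$ somewhere. Let $G_i$ be information states containing the respective $f_i$. For each rectangle defining $G_i$, choose an abscissa at which $f_i$ passes through it. The choices can all be made distinct, since $K$ has no isolated points. Take a continuous partition of unity $\rho_1,\ldots,\rho_n$, with $\rho_i=1$ at the abscissas chosen for $f_i$. Then $\sum_i\rho_if_i$ passes through all of the rectangles and is at most $\max_if_i$. Any law sufficiently close to it in norm lies in $\bigcap_iG_i\setminus G$. □

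Lemmas 2–5 prepare for proposition 3. Fix $T:E\to E'$ as in that proposition.

Let $\mathsf{RO}(K)$ be the complete Boolean algebra of regular open subsets of $K$. Finite meets are intersections, and a join is the interior of the closure of the union. A subset of the algebra is *dense* iff each non-zero element lies above a non-zero member of the subset. I use the standard fact that an order isomorphism between dense subsets of complete Boolean algebras extends uniquely to an isomorphism of the algebras (Koppelberg, 1989, §4).

For a non-zero law $h$, define $[h]=\mathsf{int}\,\mathsf{cl}\{h>0\}$. These sets are dense in $\mathsf{RO}(K)$, by norm-density of the paradigm. We have $[h]\wedge[k]=0$ iff $h,k$ are nowhere both positive. By (p3):
$$[-h]=\neg[h],\qquad [hk]=([h]\wedge[k])\vee(\neg[h]\wedge\neg[k]).\tag{1}$$
Write $g<g'$ when the strict inequality holds everywhere.

**Lemma 2.** *For each $g\in E$, there is a unique isomorphism $\theta_g:\mathsf{RO}(K)\to\mathsf{RO}(L)$ with the following property. If $g_1<g_2$ are in $E$, $g\in\{g_1,g_2\}$, and $w=Tg_2-Tg_1$, then:*
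$$\theta_g[f-g]=[w\,(Tf-Tg)],\quad\text{for all }f\in E\setminus\{g\}.\tag{2}$$
*The isomorphism associated in the same way with $T^{-1}$ and $Tg$ is $\theta_g^{-1}$.*

*Proof of lemma 2.* Choose $g^+\in E$ with $g<g^+$, and let $w=Tg^+-Tg$. For $f\in E\setminus\{g\}$, set $\alpha(f)=[f-g]$ and $\beta(f)=[w(Tf-Tg)]$. Proposition 2 is used in the second step of the following chain:
$$\begin{aligned}
\alpha(f)\wedge\alpha(f')=0\quad&\text{iff}\quad g\text{ is between }g^+,f,f'\\
&\text{iff}\quad Tg\text{ is between }Tg^+,Tf,Tf'\\
&\text{iff}\quad w,\ Tf-Tg,\ Tf'-Tg\text{ nowhere share a strict sign}\\
&\text{iff}\quad \beta(f)\wedge\beta(f')=0.
\end{aligned}$$
Since $E$ is norm-open, the values of $\alpha$ include $[h]$, for every non-zero $h\in A$. Since $E'$ is norm-open, the values of $\beta$ include $[w^2k]=[k]$, for every non-zero $k\in B$. So both sets of values are dense. Within a dense set, $U\le V$ holds iff each member disjoint from $V$ is disjoint from $U$. Hence, $\alpha(f)\mapsto\beta(f)$ is a well-defined order isomorphism. Let $\theta_g$ be its extension. Then (2) holds for the chosen $w$.

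Let $\tilde w=Tg_2-Tg_1$ be another choice allowed by the statement. If $g=g_1$, take $f=g_2$ in (2) to obtain $[w\tilde w]=1$. If $g=g_2$, take $f=g_1$ to obtain $[-w\tilde w]=0$. Either way, $[w]=[\tilde w]$, so (2) holds for $\tilde w$, by (1).

Finally, let $\theta'$ be associated with $T^{-1}$ and $Tg$. Let $v=T^{-1}(Tg+\eta)-g$, for a small constant $\eta>0$. Then $\theta'[Tf-Tg]=[v(f-g)]$, and (2) gives $\theta_g[v]=[w]$. By (1):
$$\theta_g\theta'[Tf-Tg]=[w\cdot w(Tf-Tg)]=[Tf-Tg].$$
So $\theta_g\theta'$ is the identity on a dense set and, therefore, everywhere. □

**Lemma 3.** *The map $g\mapsto\theta_g$ is constant on some norm ball around each point of $E$.*

*Proof of lemma 3.* Let the open norm ball of radius $2r$ around $f$ lie in $E$. Let $g'=f+r$, and suppose that $\|g-f\|<r$. Then $g<g'$. It suffices to show that $\theta_g=\theta_{g'}$. Let $w=Tg'-Tg$.

Let $V\ne\varnothing$ and $U\ne K$ be regular open, with $\mathsf{cl}(V)\subseteq U$. Choose continuous $\rho:K\to[0,1]$, equal to $1$ on $V$ and to $0$ off $U$. Choose a law $h$ within $r/4$ of $\rho\,(g'+r/2)+(1-\rho)(g-r/2)$. Then $h\in E$, $h>g'$ on $V$, and $h<g$ off $U$. Since $w(Th-Tg)=w(Th-Tg')+w^2$, we have:
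$$\theta_{g'}V\le\theta_{g'}[h-g']=[w(Th-Tg')]\le[w(Th-Tg)]=\theta_g[h-g]\le\theta_gU.$$
Each regular open $U$ is the join of the regular open sets whose closures it contains. So $\theta_{g'}U\le\theta_gU$, for all $U$. Apply that to $\neg U$ to obtain equality. □

The next lemma is a standard way of passing from regular open sets to points. A proof is included for completeness.

**Lemma 4.** *Each isomorphism $\theta:\mathsf{RO}(K)\to\mathsf{RO}(L)$ determines a comeager set $L_\theta\subseteq L$ and a point map $\psi:L_\theta\to K$ such that:*

1. *if $U$ is regular open and $\psi(z)\in U$, then $z\in\theta U$;*
2. *the preimage of a non-empty open set is comeager in some non-empty open set, and the preimage of a comeager set is comeager;*
3. *if $\varphi$ is the point map of $\theta^{-1}$, then $\varphi(\psi(z))=z$, whenever the left side is defined.*

*Proof of lemma 4.* For each $n\ge1$, the regular open sets of diameter less than $1/n$ have join $K$. So the union of their images is open and dense in $L$. Let $L_\theta$ be the intersection of these unions. For $z\in L_\theta$, the family $\{U:z\in\theta U\}$ is a proper filter with members of arbitrarily small diameter. By compactness, the closures of its members have exactly one common point $\psi(z)$. If $\psi(z)\in U$, then $U$ contains a member of the filter, which proves claim 1.

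For open $O\subseteq K$, let $O'$ be the union of the sets $\theta V$ with $\mathsf{cl}(V)\subseteq O$. Then $\psi$ maps $O'\cap L_\theta$ into $O$, and $O'$ is open and dense in $\theta(\mathsf{int}\,\mathsf{cl}\,O)$. So $O'$ is non-empty if $O$ is, and dense if $O$ is. Claim 2 follows.

For claim 3, let $V$ be a regular open neighborhood of $\varphi(\psi(z))$. By claim 1, applied twice, $\psi(z)\in\theta^{-1}V$ and $z\in V$. Since $V$ is arbitrary, the two points coincide. □

**Lemma 5.** *Let $g\in E$, and let $\psi$ be the point map of $\theta=\theta_g$. Then there exist a non-empty open $E_1\subseteq E$, a comeager $L_1\subseteq L_\theta$, and real polynomials $\pi_z$ in one variable, such that:*
$$Tf(z)=\pi_z\big(f(\psi z)\big),\quad\text{for all }f\in E_1\text{ and }z\in L_1.$$

*Proof of lemma 5.* By lemma 3, choose an open norm ball $N\subseteq E$ around $g$ on which the associated isomorphism is always $\theta$. Fix a non-constant $e\in A$ of norm one.

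*Step 1: a finite-dimensional patch.* By (p2), $B$ is a countable union of finite-dimensional subspaces, each closed by proposition 1. The map $(s,t)\mapsto T(g+s+te)$ is continuous near the origin of the plane. By the Baire category theorem, there exist $f_0\in N$, $\delta>0$, and a subspace $M\subseteq B$ of finite dimension $m$, such that:
$$f_0+s+te\in N\quad\text{and}\quad T(f_0+s+te)\in M,\quad\text{whenever }|s|+|t|<\delta.$$
For $|y|<\delta$, define $\Phi_z(y)=T(f_0+y)(z)$. By proposition 1, $\Phi_z$ is continuous.

*Step 2: $T$ acts pointwise near the graph of $f_0$.* Let $f\in E$ and $z\in L_\theta$, and suppose that $y=(f-f_0)(\psi z)$ satisfies $|y|<\delta$. I claim that:
$$Tf(z)=\Phi_z(y).\tag{3}$$
For small $\eta>0$, let $g_1=f_0+y-\eta$, $g_2=f_0+y+\eta$, and $w=Tg_2-Tg_1$. Then $\psi z\in[f-g_1]\wedge[g_2-f]$. By lemma 4.1, (1), and (2):
$$z\in[w(Tf-Tg_1)]\wedge[w(Tg_2-Tf)].$$
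On a dense subset of that open set, $(Tf-Tg_1)(Tg_2-Tf)>0$. By continuity, $Tf(z)$ lies weakly between $\Phi_z(y-\eta)$ and $\Phi_z(y+\eta)$. Let $\eta\to0$.

*Step 3: $\Phi_z$ is a polynomial.* This step uses the elimination argument familiar from proofs of the Darmois–Skitovich theorem (Kagan et al., 1973). Since $L_\theta$ is dense, there exist $z_1,\ldots,z_m\in L_\theta$ whose evaluation functionals form a basis of the dual of $M$. Let $z\in L_\theta$, and write $\lambda=e(\psi z)$ and $\lambda_i=e(\psi z_i)$. By step 1 and (3), there exist constants $c_i$ such that:
$$\Phi_z(s+\lambda t)=\sum_{i=1}^m c_i\,\Phi_{z_i}(s+\lambda_it),\quad\text{for }|s|+|t|<\delta.$$
Apply $\prod_i(\partial_t-\lambda_i\partial_s)$, in the sense of distributions. The right side vanishes, and the left side becomes $\prod_i(\lambda-\lambda_i)\,\Phi_z^{(m)}(s+\lambda t)$. So $\Phi_z$ is a polynomial of degree less than $m$ on $(-\delta,\delta)$, provided that $\lambda\notin\{\lambda_1,\ldots,\lambda_m\}$. By (p3) and lemma 4.2, that proviso holds for a dense set of $z$. So Lagrange's formula, expressing $T(f_0+y)$ in terms of its values at $m$ fixed choices of $y$, holds on a dense subset of $L$ and, hence, on $L$. Thus, there exist $a_k\in B$ with $T(f_0+y)=\sum_{k<m}a_ky^k$.

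Henceforth, regard members of $B$ as functions on the dense set $L_\theta$, and write $h^\psi=h\circ\psi$. If $f=f_0+h\in E$, then (3) says that:
$$Tf=\sum_{k<m}a_k\,(h^\psi)^k,\quad\text{wherever }|h^\psi|<\delta.\tag{4}$$

*Step 4: continuation.* Let $h\in A$ be arbitrary. Apply (4) to $f_0+yh$, for small real $y$, and compare coefficients in $y$. It follows that $a_k(h^\psi)^k\in B$, for each $k$. Since $T$ is injective, $a=a_j$ is non-zero, for some $j\ge1$. So $a\,(1+yh^\psi)^j\in B$, for all real $y$. The linear coefficient yields:
$$a\,h^\psi\in B,\quad\text{for all }h\in A.\tag{5}$$
Let $E_1$ be the set of all $f\in E$ such that $|f-f_0|<\delta$ at some point. It is open and contains $f_0$. For $f=f_0+h\in E_1$, the function
$$a\,Tf-\sum_{k<m}a_k\cdot a\,(h^k)^\psi$$
belongs to $B$, by (5). By (4) and lemma 4.2, it vanishes on a dense subset of a non-empty open set. So it is zero, by (p3). Therefore, the equation in (4) holds throughout $L_1=\{z\in L_\theta:a(z)\ne0\}$. Take $\pi_z(y)=\sum_ka_k(z)\,(y-f_0(\psi z))^k$. □

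*Proof of proposition 3.* For the converse claim, the formula defines a bijection $A\to B$. It acts on graphs by the homeomorphism $K\times\mathbb R\to L\times\mathbb R$ that sends $(\psi z,y)$ to $(z,u(z)y+p(z))$. So it, and its inverse, carry sets of the form $\langle O\rangle$ to sets of that form.

For the main claim, fix $g\in E$ and obtain $\psi,E_1,L_1,\pi_z$ from lemma 5. Apply the lemma also to $T^{-1}$ and $Tg$, to obtain $\varphi,E_1',K_1,\pi'_x$. By lemma 2, $\varphi$ is the point map of $\theta_g^{-1}$. The set $L_2=L_1\cap\psi^{-1}(K_1)$ is comeager. Let $z\in L_2$ and $x=\psi z$, so that $\varphi x=z$. Then:
$$\pi'_x\big(\pi_z(f(x))\big)=f(x),\quad\text{for all }f\in E_1\cap T^{-1}(E'_1).$$
By lemma 1, that open set is non-empty, and $f(x)$ takes every real value on it. So $\pi'_x\circ\pi_z$ is the identity, and $\pi_z$ has degree one. Thus, there exist real functions $u,p$ on $L_2$ such that $Tf=uf^\psi+p$ on $L_2$, for all $f\in E_1$.

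Regard $B$ and $A^\psi=\{h^\psi:h\in A\}$ as algebras of functions on $L_2$. Both $E_1$ and $T(E_1)$ are norm-open, so their differences span $A$ and $B$, respectively. Hence, $uA^\psi=B$. In particular, $u\in B$ and $p\in B$. Since $1$ and $u^2$ are in $B$, there exist $h,k\in A$ with $uh^\psi=1$ and $uk^\psi=u^2$. So $u=k^\psi$ is an invertible element of $A^\psi$. Therefore, $A^\psi=B$.

By lemma 4.2, $\psi(L_2)$ is dense in $K$. So $h\mapsto h^\psi$ is an isometric algebra isomorphism $A\to B$, and it extends to an isomorphism $C(K)\to C(L)$. Every such isomorphism is composition with a homeomorphism $L\to K$ (Gelfand–Kolmogorov). Call that homeomorphism $\psi$ as well. Then $Sf=u\,(f\circ\psi)+p$ is a homeomorphism $A\to B$ that agrees with $T$ on $E_1$.

The space is not Hausdorff, so agreement on $E$ needs an argument. The map $R=S^{-1}T$ is continuous on $E$ and is the identity on $E_1$. Let $f\in E$ and $h\in E_1$. For each open neighborhood $G$ of $Rf$, we have $R^{-1}(G)\cap E_1\subseteq G$. So $Rf$ is between $f$ and $h$, by proposition 2. Given $x\in K$, lemma 1 provides $h\in E_1$ with $h(x)=f(x)$. Hence, $Rf(x)=f(x)$. So $T=S$ on $E$. □

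*Proof of proposition 4.* By the preceding proof, $T$ acts on graphs by a bijection that takes vertical lines affinely onto vertical lines. On each line, it either preserves or exchanges "above" and "below". So both dimensions are preserved. For the second claim, a homeomorphism would make the two algebras isomorphic. But $f^2+g^2=1$ has non-constant trigonometric solutions, and has only constant solutions in real polynomials. □

*Proof of proposition 5.* Apply proposition 3. The invertible polynomials are the non-zero constants. Composition with $\psi$ is an automorphism of the polynomial ring, so $\psi$ extends to a polynomial bijection of $\mathbb R^d$ with a polynomial inverse. That bijection preserves $K$ and, hence, the boundary of $K$.

Let $\ell_1,\ldots,\ell_r$ be affine functions whose zero sets are the distinct facet hyperplanes. The product $\prod_i(\ell_i\circ\psi)$ vanishes on every facet, so it is divisible by every $\ell_j$. Each $\ell_i\circ\psi$ is irreducible, being the image of an irreducible under a ring automorphism. By unique factorization and counting, each $\ell_i\circ\psi$ is a scalar multiple of some $\ell_j$. Since $K$ is bounded, the $\ell_i$ and the constants span $P_1$. So $\psi$ is affine, and $f\mapsto c\,(f\circ\psi)$ is a linear bijection that preserves degree. The remaining claims follow. □

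*Proof of proposition 6.* The listed relations are structural, by proposition 5. Conversely, let $\equiv$ be structural, and let $M$ be the class of $0$. Invariance under the maps $f\mapsto cf+p$ shows that $M$ is a subspace and that $f\equiv g$ iff $f-g\in M$.

Each affine involution $\psi$ of $\mathbb R^d$ preserves some polytope, namely the convex hull of $K\cup\psi(K)$, for any polytope $K$. Translations and elementary shears are products of two affine involutions. So $M$ is invariant under translations of $\mathbb R^d$ and under $\mathrm{SL}_d(\mathbb R)$.

It suffices to show, by induction on $n$, that $P_n\subseteq M$ whenever $M$ contains a non-zero $f$ of degree $n$. The case $n=0$ is immediate. For $n\ge1$, some difference $f(\cdot+v)-f$ is non-zero of degree $n-1$, so $P_{n-1}\subseteq M$. Hence, $M$ contains the leading form of $f$. The forms of degree $n$ constitute an irreducible representation of $\mathrm{SL}_d(\mathbb R)$, so $M$ contains all of them. □

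*Proof of proposition 7.* Let $T$ be a symmetry of the problem, with $p$ as in proposition 5, and let $k=\deg p$. It suffices to show that $k<m$. That is trivial if $k=0$. Otherwise, $T(D_k)=p+D_k$ contains $P_{k-1}$ and also contains $2p\in D_k$. But $T(D_k)$ lies within one answer, and answers are unions of degrees. So $P_k$ lies within one answer, and $k<m$. □

*Proof of proposition 8.* Let $T:E\to E'$ be the homeomorphism, extended as in proposition 5. It suffices to show that $p$ is constant.

A *barrier* is a set $\{f:f\le q\text{ on }U\}$ or $\{f:f\ge q\text{ on }U\}$, where $U\subseteq K$ is non-empty and open, and $q$ is a polynomial, called the *edge*. Both $T$ and $T^{-1}$ carry barriers to barriers. Rectangles have connected bases, so the complement of $E$ is the union of a non-empty, finite family $\mathcal C$ of barriers with constant edges. Define $\mathcal C'$ similarly for $E'$.

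If a barrier $C$ is covered by barriers $C_1,\ldots,C_n$, then it is contained in one of them. For suppose otherwise, say with $C=\{f:f\le q\text{ on }U\}$. Choose $f_i\in C\setminus C_i$, and distinct points $x_i$ at which $f_i$ violates the inequality defining $C_i$. A partition of unity yields a continuous $k$, with $k\le q$ on $U$ and $k(x_i)=f_i(x_i)$. For small $\varepsilon>0$, a polynomial within $\varepsilon$ of $k-\varepsilon$ lies in $C$ and in no $C_i$. Contradiction.

Choose $C$ maximal under inclusion in $\mathcal C$. Then $T(C)\subseteq C'$, for some $C'\in\mathcal C'$, and $T^{-1}(C')$ is contained in a member of $\mathcal C$. By maximality, $T(C)=C'$. Let $C,C'$ have bases $U,U'$ and constant edges $s,s'$. At each $z\in\psi^{-1}(U)$, the values of the laws in $T(C)$ form a half-line with endpoint $cs+p(z)$. The values of the laws in $C'$ form a half-line with endpoint $s'$ if $z\in\mathsf{cl}(U')$, and are unbounded in both directions otherwise. So $p=s'-cs$ on the non-empty open set $\psi^{-1}(U)$. Hence, $p$ is constant. □

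*Proof of proposition 9.* Choose a continuous seminorm $\nu$ such that $\nu(g-f)<1$ implies $g\in E$. Choose $q$ of degree $n$ with $\nu(q)\le1/2$. Define:
$$\chi(g)=\max\{0,\,1-\nu(g-f)\},\qquad Tg=g+\chi(g)\,q.$$
Then $T$ is continuous, is the identity outside $E$, and sends $f$ to $f+q$. For each polynomial $k$, the map $t\mapsto\chi(k-tq)$ is a contraction of $\mathbb R$ with constant $1/2$. Its unique fixed point $t(k)$ satisfies $|t(k)-t(k')|\le2\nu(k-k')$. So $k\mapsto k-t(k)\,q$ is a continuous inverse of $T$. The same argument applies within $P_N$. □
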